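# A Self-Damping Fixed-Point Scheme for Sensitivity-Based Distributed Optimal Control on Arbitrary Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sensitivity-based fixed-point scheme of Pierer von Esch, Völz, and Graichen solves distributed optimal control problems (OCPs) if the horizon is sufficiently short. This article removes the horizon bound by letting each agent damp its own control update. The damping is set by a local test that needs no problem constants and no extra communication. We consider nonconvex OCPs with input-affine coupled dynamics, quadratic control cost, and box constraints, assuming locally Lipschitz derivatives, a boundedness condition on the states, and bounded asynchrony. For every horizon and every admissible initial guess, the iterates have limit points, all of which satisfy the central first-order optimality conditions. The number of iterations needed for a given mean squared residual is bounded independently of the number of agents, for bounded degree and uniform local data. For almost every initial state, the whole sequence converges linearly. A two-agent example shows that the previously proposed damping of states and adjoint states can be unstable for every value of its parameter.**

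***Index Terms*—Asynchronous algorithms, distributed optimal control, global convergence, nonlinear systems.**

## I. Introduction

Cooperative distributed model predictive control (DMPC) requires a network of agents to solve a coupled optimal control problem (OCP) by local computation and communication. In sensitivity-based methods, each agent adds to its own cost a linear model of its influence on its neighbors [2]. Pierer von Esch, Völz, and Graichen [1] combined this idea with the forward–backward fixed-point iteration of [3]. Their algorithm needs one exchange between neighbors per iteration. Their main result [1, Th. 2] gives linear convergence to a point satisfying the central optimality conditions, provided that the horizon lies below a problem-dependent bound. This conflicts with DMPC design, which favors long horizons. As a remedy, [1] proposes damping the states and adjoint states and supports it by simulations.

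Later results for continuous-time problems retain the horizon bound [4], [5]. The asynchronous result [5, Th. 1] also needs a coercivity condition and an initial guess near the solution. For finite-dimensional programs, local convergence is known under diagonal dominance [6] and, after a transformation of the update, for arbitrary coupling strength under second-order conditions [7]. The guarantees for decentralized sequential quadratic programming [8] are local as well. Augmented Lagrangian methods [9], [10] treat nonconvex finite-dimensional programs with nested loops, and the discrete-time descent method [11] communicates at every time step of each sweep. The survey [12] names global convergence and adaptive step sizes as open topics for the sensitivity-based approach.

This article addresses both for the problem class of [1], including input couplings. We add a proximal term in the control to the local OCP, and each agent increases its weight whenever its own steps decay too slowly. Until this first happens, the synchronous method is exactly that of [1]. Under Assumptions 1–3 below (smoothness, bounded states, and bounded asynchrony), the following holds for every horizon and any number of inner sweeps.

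1. From every admissible initial guess, all limit points are stationary. A bound on the residual per agent holds independently of the network size (Theorem 2).
2. For almost every initial state, the damping changes only finitely often and the iterates converge linearly in the supremum norm (Theorem 3). No convexity or second-order condition is assumed.

The linear convergence in [1] is recovered as a special case (Corollary 1). A change of algorithm is necessary, since the damping proposed in [1] can fail on a strongly convex problem for every parameter value (Section IV-A).

Several tools are taken from earlier work. Proximal terms in the Hamiltonian go back to Sakawa and Shindo [13], and exponentially weighted norms are standard in waveform relaxation [14]. Updating controls, states, and adjoints simultaneously is the principle of one-shot methods [15]. The asynchronous model is that of [16], and linear rates for it were derived from error bounds in [17]. The damping test resembles switching adaptive control [18]. Genericity arguments based on the backward flow of extremals appear, for example, in [19]. The contribution here is a global analysis for agents that never have the exact state or gradient, together with a local rule that finds sufficient damping without losing the linear rate.

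Section II states the problem. Section III gives the algorithm and its analysis, Section IV treats three examples, and Section V draws conclusions.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. On $[0,T]$, the $L_2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the supremum norm. Dropping an agent index denotes stacking over all agents. Inequalities between vectors are componentwise.

## II. Problem Statement

The agents $i\in\mathcal V=\{1,\dots,N\}$ form an undirected graph with neighborhoods $\mathcal N_i$. Let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$ and $\bar n=\max_i|\bar{\mathcal N}_i|$. The states $x_i(t)\in\mathbb R^{n_i}$, with $n=\sum_i n_i$, obey

$$\dot x_i=f_{ii}(x_i)+B_i(x_i)u_i+\sum_{j\in\mathcal N_i}\big(f_{ij}(x_i,x_j)+B_{ij}(x_i)u_j\big)=:f_i(x_i,u_i,x_{\mathcal N_i},u_{\mathcal N_i})\tag{1}$$

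with $x_i(0)=x_{i,0}$. One-way couplings are included by setting terms to zero. A control is *admissible* if it is measurable and each $u_i(t)$ lies in a compact box $U_i$. The set of admissible controls is $\mathcal U$, and $\Pi_i$, $\Pi$ are the pointwise projections onto $U_i$ and $\prod_iU_i$. The central OCP is

$$\min_{u\in\mathcal U}\ J(u)=\sum_{i\in\mathcal V}\Big(V_i(x_i(T))+\int_0^T l_i(x_i,x_{\mathcal N_i})+\tfrac12|u_i|^2\,\mathrm dt\Big)\quad\text{s.t. (1)},\tag{2}$$

where $l_i=l_{ii}(x_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j)$. The diagonal weights $R_i$ and references of [1] are covered by taking $R_i^{1/2}(u_i-u_{i,\rm ref})$ as the control.

*Assumption 1:* The functions $f_{ii},f_{ij},B_i,B_{ij},l_{ii},l_{ij},V_i$ have locally Lipschitz first derivatives.

This is the regularity used in the estimates [1, (16)–(18)].

*Assumption 2:* There are closed sets $X_i(t)\ni x_{i,0}$, $t\in[0,T]$, contained in a compact ball $X_i$, with the following property. For all admissible $u_i,u_{\mathcal N_i}$ and all continuous $x_j$ with $x_j(t)\in X_j(t)$, $j\in\mathcal N_i$, the solution $x_i$ of (1) exists on $[0,T]$ and satisfies $x_i(t)\in X_i(t)$.

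*Remark 1:* The agents need not know these sets. For short horizons, Assumption 2 always holds with balls around $x_{i,0}$. It holds for all $T$ and $x_0$ if there are $C^1$ functions $P_i\ge0$ with compact sublevel sets and a constant $c>0$ such that

$$\partial_{x_i}P_i(x_i)^\top f_i\le c\,\big(1+\max_{j\in\bar{\mathcal N}_i}P_j(x_j)\big)\tag{3}$$

for all states and admissible control values. By the comparison lemma, one can then take $X_i(t)=\{x_i:1+P_i(x_i)\le(1+\max_jP_j(x_{j,0}))e^{2ct}\}$. This covers all dynamics of linear growth and the benchmark of [1] (Section IV-C). If only a bound on the trajectories of the coupled system is known, a smooth cutoff of (1) beyond that bound enforces (3) without changing $J$.

Under Assumption 2, the map that solves (1) for given neighbor trajectories preserves the sets $X_i(t)$. It contracts in the norm $\max_te^{-\omega t}|x(t)|$ for large $\omega$ [14]. Hence every $u\in\mathcal U$ has a unique state $x[u]$, and $x_i[u](t)\in X_i(t)$.

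With $H=\sum_i(l_i+\frac12|u_i|^2+\lambda_i^\top f_i)$ and $V=\sum_iV_i$, the adjoint state $\lambda[u]$ solves

$$\dot\lambda=-\partial_xH(x[u],u,\lambda),\qquad\lambda(T)=\partial_xV(x[u](T)).\tag{4}$$

Write $z=(x,\lambda)$ and

$$b_i(z_i,z_{\mathcal N_i})=B_i(x_i)^\top\lambda_i+\sum_{j\in\mathcal N_i}B_{ji}(x_j)^\top\lambda_j,\qquad b[u]=b(z[u]).\tag{5}$$

The usual adjoint calculus gives $\nabla J(u)=u+b[u]$. The Hamiltonian is minimized by $h(z)=\Pi(-b(z))$. We call $u$ *stationary* if $u=h(z[u])$, that is, if $(u,z[u])$ satisfies the first-order optimality conditions of (2).

Let $N_{\mathcal U}(u)$ be the normal cone of $\mathcal U$ in $L_2$, and define the residual

$$\rho(u)=\min\{\|v\|:v\in\nabla J(u)+N_{\mathcal U}(u)\}.\tag{6}$$

The inclusion in (6) is equivalent to $u=\Pi(v-b[u])$. Thus $\rho$ vanishes exactly at the stationary controls, and every such $v$ satisfies

$$|u(t)-h(z[u](t))|\le|v(t)|\quad\text{a.e.}\tag{7}$$

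## III. Distributed Sensitivity-Based Solution

We first describe the algorithm. We then show that its trajectories track the exact state and adjoint on any horizon, and use this to prove global and linear convergence.

### A. Self-Damping Sensitivity-Based Algorithm

At each event $k=1,2,\dots$, some agents update and the others keep their values. Agent $i$ holds $(u_i^k,z_i^k)$ after event $k$, and negative indices refer to the initial guess. An updating agent uses its own trajectory $\tilde z_i=z_i^{k-1}$ and the latest data $(\tilde u_j,\tilde z_j)$ received from each neighbor.

*Assumption 3:* There is an integer $D\ge1$ such that every agent updates at least once in any $D$ consecutive events. The data from neighbor $j$ used at event $k$ equal $(u_j^l,z_j^l)$ for some $l\in\{k-D,\dots,k-1\}$.

The synchronous case is $D=1$. The agents need to know neither $D$ nor $k$.

As in [1], define the sensitivities

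$$g_{ji}=\partial_{x_i}l_{ji}(\tilde x_j,\tilde x_i)+\partial_{x_i}f_{ji}(\tilde x_j,\tilde x_i)^\top\tilde\lambda_j.$$

The local OCP is to minimize

$$V_i(x_i(T))+\int_0^T l_i(x_i,\tilde x_{\mathcal N_i})+\tfrac12|u_i|^2+\sum_{j\in\mathcal N_i}\big(g_{ji}^\top x_i+\tilde\lambda_j^\top B_{ji}(\tilde x_j)u_i\big)\,\mathrm dt+\frac{1-\alpha_i}{2\alpha_i}\|u_i-u_i^{k-1}\|^2\tag{8}$$

over admissible $u_i$, subject to (1) with the neighbor trajectories frozen. The last term, with $\alpha_i\in(0,1]$, is the only change to the local OCP of [1].

**Algorithm 1:** Self-damping solution of OCP (2) by agent $i$.

> Choose $\eta>0$ and $p>1$. Choose an *admissible initial guess*: an admissible $u_i^0$, a continuous $x_i^0$ with $x_i^0(t)\in X_i(t)$ (for instance $x_i^0\equiv x_{i,0}$), and any continuous $\lambda_i^0$. Send it to $\mathcal N_i$, and set $\alpha_i\leftarrow1$, $k_i\leftarrow0$. At each own update:
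>
> 1. Set $k_i\leftarrow k_i+1$.
> 2. Compute $(u_i^k,z_i^k)$ and the step length $d_i^k$ by Algorithm 2.
> 3. Send $(u_i^k,z_i^k)$ to $\mathcal N_i$.
> 4. Set $\alpha_i\leftarrow\alpha_i/2$ if
>
> $$d_i^k>\eta\exp(-\alpha_i^{\,p}\,k_i).\tag{9}$$

We write $\alpha_i^k$ for the value in force at event $k$, before Step 4. The sequence $a_k=\min_i\alpha_i^k$ is nonincreasing. We set $d_i^k=0$ if agent $i$ does not update or if $k\le0$.

### B. Local Fixed-Point Iteration

The Hamiltonian of (8) is minimized by

$$h_i^k(x_i,\lambda_i)=\Pi_i\big((1-\alpha_i^k)u_i^{k-1}-\alpha_i^k\,b_i((x_i,\lambda_i),\tilde z_{\mathcal N_i})\big).\tag{10}$$

Its derivative with respect to the state is

$$G_i(x_i,u_i,\lambda_i)=\partial_{x_i}l_i(x_i,\tilde x_{\mathcal N_i})+\partial_{x_i}f_i(x_i,u_i,\tilde x_{\mathcal N_i},\tilde u_{\mathcal N_i})^\top\lambda_i+\sum_{j\in\mathcal N_i}g_{ji}.$$

**Algorithm 2:** Inexact solution of the local OCP (8).

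> Choose any $r\ge1$ and set $\lambda_i^{0|k}=\lambda_i^{k-1}$. For $\nu=1,\dots,r$, perform the *sweep*
>
> $$\dot x_i^{\nu|k}=f_i\big(x_i^{\nu|k},h_i^k(x_i^{\nu|k},\lambda_i^{\nu-1|k}),\tilde x_{\mathcal N_i},\tilde u_{\mathcal N_i}\big),\qquad x_i^{\nu|k}(0)=x_{i,0},\tag{11}$$
>
> $$\dot\lambda_i^{\nu|k}=-G_i\big(x_i^{\nu|k},h_i^k(x_i^{\nu|k},\lambda_i^{\nu|k}),\lambda_i^{\nu|k}\big),\qquad\lambda_i^{\nu|k}(T)=\partial_{x_i}V_i(x_i^{\nu|k}(T)).\tag{12}$$
>
> Return $z_i^k=z_i^{r|k}$ and $u_i^k=h_i^k(z_i^k)$. Return as $d_i^k$ the largest $L_2$ distance between $u_i^{k-1}$ and the $2r$ control trajectories $h_i^k(\cdot,\cdot)$ used in (11) and (12).

The last of these controls is $u_i^k$. Hence $\delta^k=u^k-u^{k-1}$ satisfies $\|\delta_i^k\|\le d_i^k$. With $D=1$ and $\alpha_i\equiv1$, Algorithms 1 and 2 are those of [1].

### C. Tracking Properties of the Fixed-Point Iteration

Appendix A shows that all sweeps exist on $[0,T]$, that all states lie in the sets $X_i(t)$, and that all computed and exact adjoints satisfy $|\lambda_i(t)|\le\Lambda$ for a constant $\Lambda$. On these bounded sets, let $L\ge1$ be a Lipschitz constant of $f_i$, $G_i$, $b_i$, and $\partial_{x_i}V_i$ for all $i$. It refers to the sum of the norms of all arguments, including the frozen data.

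A constant is called *uniform* if it depends only on $T,D,\bar n,\eta,p$ and on local bounds. These are bounds on $X_i$, $U_i$, and $\lambda_i^0$, and bounds and Lipschitz constants of the functions in Assumption 1 and their derivatives on the balls $X_i$. Uniform constants depend neither on $N$ nor on $r$. Both $\Lambda$ and $L$ are uniform. The letters $c,C$ denote positive constants that may change from line to line.

Set $\omega=9\bar nL$, $E=e^{\omega T}$, $M=3LE$, $\kappa=6\bar n^2L^3E^2T$, and

$$\|z_i\|_*=\frac{M\max_te^{-\omega t}|x_i(t)|+\max_te^{-\omega(T-t)}|\lambda_i(t)|}{2\bar nLM\sqrt T}.\tag{13}$$

The scaling is chosen so that

$$L\sqrt T\,(\|x_i\|_\infty+\|\lambda_i\|_\infty)\le(\kappa/\bar n)\|z_i\|_*.\tag{14}$$

Let $A\in\mathbb R^{N\times N}$ have entries $A_{ij}=1/\bar n$ for $j\in\bar{\mathcal N}_i$ and zero otherwise. It is symmetric and nonnegative with row sums at most one, so $|A|\le1$.

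*Lemma 1:* Let $\bar u\in\mathcal U$. Let $z_i$ result from a sweep (11), (12) in which any two admissible controls take the place of $h_i^k$, both within $L_2$ distance $w_i$ of $\bar u_i$. Suppose the data obey the bounds above, $\|\tilde u_j-\bar u_j\|\le w_j$ for $j\in\mathcal N_i$, and $\|\tilde z_j-z_j[\bar u]\|_*\le\tilde e_j$ for $j\in\bar{\mathcal N}_i$. Then

$$\|z_i-z_i[\bar u]\|_*\le\big[A(\tfrac14\tilde e+w)\big]_i.\tag{15}$$

The proof is in Appendix A. The exact trajectory $z_i[u]$ is itself a sweep with data $(u,z[u])$. Hence $\theta_i=\|z_i[u]-z_i[\bar u]\|_*$ satisfies $|\theta|\le\frac14|\theta|+\|u-\bar u\|$. Together with (14), this gives

$$|\theta|\le\tfrac43\|u-\bar u\|,\qquad\|b[u]-b[\bar u]\|\le\tfrac43\kappa\|u-\bar u\|.\tag{16}$$

Define the tracking error $e_i^k$ as the largest $\|\cdot\|_*$-distance from $z_i[u^k]$ among $z_i^{k-D},\dots,z_i^k$ and the sweeps of agent $i$ at event $k$. Past steps are recorded in

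$$W_0=|e^0|^2,\qquad W_k=qW_{k-1}+|d^k|^2,\qquad q=1-\frac1{6D}.\tag{17}$$

**Theorem 1:** Under Assumptions 1–3, for every $T>0$ and any values $\alpha_i^k\in(0,1]$,

$$|e^k|\le17\sqrt{DW_k},\qquad k\ge0.\tag{18}$$

*Proof:* The case $k=0$ is clear. Fix $k\ge1$ and put

$$m=\max\{k-2D,0\},\qquad S=\sum_{l=k-3D+1}^kd^l,\qquad\theta_i=\|z_i[u^m]-z_i[u^k]\|_*.$$

By (16), $|\theta|\le\frac43|S|$. Let $y_i$ be the largest distance from $z_i[u^k]$ among the sweeps of agent $i$ at events $m+1,\dots,k$, with $y_i=0$ if there are none.

Every trajectory $\tilde z_j$ used at these events is either such a sweep or one of $z_j^{m+1-D},\dots,z_j^m$. Its distance from $z_j[u^k]$ is therefore at most $y_j+e_j^m+\theta_j$. Every control of agent $j$ used at these events, whether stored or intermediate, is within $2S_j$ of $u_j^k$. Lemma 1 with $\bar u=u^k$ yields $y\le A(\frac14(y+e^m+\theta)+2S)$, and so

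$$|y|\le\tfrac13(|e^m|+|\theta|)+\tfrac83|S|\le\tfrac13|e^m|+4|S|.\tag{19}$$

Bernoulli's inequality gives $q^{3D}\ge\frac12$ and $q^{2D}\ge\frac23$. Consequently, $|S|^2\le6DW_k$ and $W_m\le\frac32W_k$.

If $k<2D$, then $e^k\le y+e^0+\theta$, and

$$|e^k|\le\tfrac43|e^0|+6|S|\le\big(\tfrac43\sqrt{3/2}+6\sqrt6\big)\sqrt{DW_k}.$$

If $k\ge2D$, every agent updates at one of the events $m+1,\dots,k-D$, so $e^k\le y$. By induction,

$$|e^k|\le\big(\tfrac{17}3\sqrt{3/2}+4\sqrt6\big)\sqrt{DW_k}.$$

Both factors are less than 17. ∎

Thus the exchange of states and adjoints is stable on every horizon. Instability can only enter through the control steps, which is why we damp those.

### D. Global Convergence of the Sensitivity-Based Algorithm

Introduce the uniform constants

$$c_1=1400D\kappa(1+\kappa),\qquad\Gamma=12Dc_1,\qquad\bar\alpha=\frac1{8\Gamma}\tag{20}$$

and the quantities

$$\Psi_k=J(u^k)+q\Gamma W_k,\qquad Q_k=\sum_i\frac{(d_i^k)^2}{8\alpha_i^k}+c_1W_k,\qquad Y_k=\Gamma\sum_{i:\ \alpha_i^k>\bar\alpha}(d_i^k)^2.$$

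Here $\Psi_k$ is a Lyapunov function up to the term $Y_k$, which comes from weakly damped agents.

*Lemma 2:* For $k\ge1$,

$$\Psi_k\le\Psi_{k-1}-Q_k+Y_k.\tag{21}$$

For $k\ge D$ and a uniform $C$,

$$\rho(u^k)^2\le\frac C{a_k}\sum_{l=k-D+1}^kQ_l.\tag{22}$$

*Proof:* Put $\sigma^k=\kappa Ae^k$, so that $|\sigma^k|\le17\kappa\sqrt{DW_k}$. For an updating agent, let $b_i^k=b_i(z_i^k,\tilde z_{\mathcal N_i})$. By (14),

$$\|b_i^k-b_i[u^k]\|\le\sigma_i^k,\qquad d_i^k\le\|\delta_i^k\|+3\alpha_i^k\sigma_i^k.\tag{23}$$

For the second bound, compare an intermediate control $h_i^k(x_i^{\nu|k},\lambda_i^{\nu'|k})$ with $u_i^k=h_i^k(z_i^{r|k})$. The map $h_i^k$ has Lipschitz constant $\alpha_i^kL$, each of the three trajectories involved is within $e_i^k$ of $z_i[u^k]$, and $\kappa e_i^k/\bar n\le\sigma_i^k$.

By (10),

$$-\delta_i^k/\alpha_i^k-u_i^{k-1}-b_i^k\ \text{ is normal to the admissible set of agent $i$ at } u_i^k.\tag{24}$$

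Testing with $u_i^{k-1}$ gives $\langle u_i^{k-1}+b_i^k,\delta_i^k\rangle\le-\|\delta_i^k\|^2/\alpha_i^k$. The gradient of $J(u)-\frac12\|u\|^2$ is $b[u]$, which is Lipschitz by (16). Therefore

$$\begin{aligned}J(u^k)-J(u^{k-1})&\le\langle u^{k-1}+b[u^k],\delta^k\rangle+(\tfrac12+\tfrac23\kappa)\|\delta^k\|^2\\&\le-\sum_i\frac{\|\delta_i^k\|^2}{2\alpha_i^k}+|\sigma^k||d^k|+\kappa|d^k|^2\\&\le-\sum_i\frac{(d_i^k)^2}{4\alpha_i^k}+\tfrac92|\sigma^k|^2+|\sigma^k||d^k|+\kappa|d^k|^2\\&\le-\sum_i\frac{(d_i^k)^2}{4\alpha_i^k}+c_1W_k.\end{aligned}$$

The third line uses $\|\delta_i^k\|^2\ge\frac12(d_i^k)^2-9(\alpha_i^k\sigma_i^k)^2$ and $\alpha_i^k\le1$. The last uses $|d^k|^2\le W_k$. By (17),

$$q\Gamma(W_k-W_{k-1})=\Gamma|d^k|^2-2c_1W_k.$$

Adding this identity proves (21), because $\Gamma\le1/(8\alpha_i^k)$ whenever $\alpha_i^k\le\bar\alpha$.

For (22), let $l=l(i)\in\{k-D+1,\dots,k\}$ be the last update of agent $i$, so that $u_i^k=u_i^l$. By (24), the components

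$$v_i=(1-1/\alpha_i^l)\delta_i^l+(b_i[u^l]-b_i^l)+(b_i[u^k]-b_i[u^l])$$

define an element of $\nabla J(u^k)+N_{\mathcal U}(u^k)$. Summing over all possible values of $l$ gives

$$\|v\|^2\le3\sum_{l=k-D+1}^k\Big(\frac{8Q_l}{a_k}+|\sigma^l|^2+\|b[u^k]-b[u^l]\|^2\Big).$$

By (16) and (18), the last two terms are at most $C\sum_{l'=k-D+1}^kW_{l'}$. Since $c_1W_{l'}\le Q_{l'}$ and $a_k\le1$, (22) follows. ∎

The next lemma, proved in Appendix B, collects the effects of the test (9). Let

$$\gamma_k=\big(\ln(k+1)/k\big)^{1/p}.$$

This sequence is decreasing, bounded by one, and not summable.

*Lemma 3:* There are uniform $c,C$ such that:

1. $a_k\ge c\gamma_k$.
2. $|d^k|\le C\sqrt N\gamma_k+\zeta_k$ for a summable sequence $\zeta_k\ge0$.
3. $\sum_kY_k\le CN$, and $Y_k\le C_Yq_Y^k$ for some $q_Y\in(0,1)$ and a run-dependent $C_Y>0$.

**Theorem 2:** Let $T>0$ be arbitrary and let Assumptions 1–3 hold. For every admissible initial guess, Algorithm 1 has the following properties.

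(a) The sequence $(u^k,z^k)$ is relatively compact in $L_2\times C([0,T])$. Every limit point has the form $(u^*,z[u^*])$ with $u^*$ stationary for (2).

(b) There is a uniform $C$ such that, for all $K\ge2D$,

$$\min_{D\le k\le K}\frac{\rho(u^k)^2}N\le\frac C{K^{1-1/p}}.\tag{25}$$

*Proof:* The local bounds give $|J|\le CN$ on $\mathcal U$ and $W_0\le CN$. Summing (21) and using Lemma 3 and (22), we obtain

$$\sum_{k\ge1}Q_k\le CN,\qquad\sum_{k\ge D}\gamma_k\,\rho(u^k)^2\le CN\tag{26}$$

with uniform $C$. Since $\sum_{k=D}^K\gamma_k\ge K\gamma_K/2$, this proves (b).

For (a), let $\pi_k=\|u^k-h(z[u^k])\|$. By (7) and (26), $\sum_k\gamma_k\pi_k^2<\infty$, so $\liminf\pi_k=0$. By (16) and Lemma 3, $|\pi_k-\pi_{k-1}|\le C(\gamma_k+\zeta_k)$, where $C$ may now depend on $N$.

Suppose $\limsup\pi_k>2\varepsilon>0$. Then there are arbitrarily late indices $m<m'$ with $\pi_m<\varepsilon$, $\pi_{m'}>2\varepsilon$, and $\pi_k\ge\varepsilon$ for $m<k\le m'$. For these,

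$$\varepsilon\le C\sum_{k=m+1}^{m'}(\gamma_k+\zeta_k)\le C\sum_{k>m}\big(\varepsilon^{-2}\gamma_k\pi_k^2+\zeta_k\big).$$

The right-hand side tends to zero as $m\to\infty$, a contradiction. Hence $\pi_k\to0$.

The trajectories $z[u^k]$ are bounded and share a Lipschitz constant in $t$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $z[u^k]\to z^*$ uniformly. Along it, $u^k\to u^*:=h(z^*)$ in $L_2$, and (16) gives $z^*=z[u^*]$. Finally, (26) implies $W_k\to0$, so $\|z^k-z[u^k]\|_\infty\to0$ by Theorem 1. ∎

### E. Linear Convergence for Almost Every Initial State

Call a stationary control $u^*$ *regular* if there is a constant $C$ with

$$\|u-u^*\|\le C\rho(u)\tag{27}$$

for all $u\in\mathcal U$ in an $L_2$ neighborhood of $u^*$.

**Theorem 3:** Let the hypotheses of Theorem 2 hold.

(a) If one limit point $u^*$ is regular, then each $\alpha_i$ is halved only finitely often, and there are $C>0$ and $\vartheta\in(0,1)$ with

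$$\|u^k-u^*\|_\infty+\|z^k-z[u^*]\|_\infty\le C\vartheta^k.\tag{28}$$

(b) There is a Lebesgue null set $\mathcal Z_T\subset\mathbb R^n$, determined by $T$, the boxes, and the functions in (1) and (2), such that all stationary controls are regular if $x_0\notin\mathcal Z_T$. They are also regular whenever $J$ is strongly convex on $\mathcal U$. In both cases, (28) holds for every admissible initial guess and every execution satisfying Assumption 3.

*Proof:* Constants in this proof need not be uniform.

(a) By (27), $u^*$ is isolated among the stationary controls. The sequence $u^k$ is relatively compact and its steps tend to zero by (26), so its set of limit points is connected. Hence $u^k\to u^*$ and $\Psi_k\to J(u^*)$.

Let $v$ attain the minimum in (6) at $u^k$. Then $\langle\nabla J(u^k),u^k-u^*\rangle\le\langle v,u^k-u^*\rangle$. Since $\nabla J$ is Lipschitz, (27) gives, for large $k$,

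$$J(u^k)-J(u^*)\le\|v\|\|u^k-u^*\|+C\|u^k-u^*\|^2\le C\rho(u^k)^2.$$

Define

$$\Delta_k=\Psi_k-J(u^*)+2C_Y\sum_{l>k}q_Y^l.$$

By (21) and Lemma 3, $\Delta_{k-1}-\Delta_k\ge Q_k+C_Yq_Y^k$. Thus $\Delta_k$ decreases to zero. Using (22) and $c_1W_k\le Q_k$, we find for large $k$

$$\Delta_k\le C\big(\rho(u^k)^2+W_k+C_Yq_Y^k\big)\le\frac C{a_k}(\Delta_{k-D}-\Delta_k).$$

Equivalently, $\Delta_k\le\Delta_{k-D}/(1+a_k/C)$. We iterate this inequality and use $a_k\le a_l\le1$ for $l\le k$. Since also $c_1W_k\le Q_k\le\Delta_{k-1}$, there are $c,C>0$ such that

$$|d^k|\le\sqrt{W_k}\le Ce^{-c\,a_kk},\qquad k\ge1.\tag{29}$$

We now show that the damping stops changing. Suppose $a_k\to0$. All $\alpha_i^k$ are powers of $1/2$, so $a_{k+1}<a_k$ requires that an agent with $\alpha_i^k=a_k$ satisfies (9). Because $k_i\le k$, (29) then implies

$$\eta<C\exp\big(-a_kk\,(c-a_k^{p-1})\big).$$

This would hold for infinitely many $k$. However, $a_k^{p-1}\to0$, and $a_kk\to\infty$ by Lemma 3, so the right-hand side tends to zero. Hence $a_k$ is bounded away from zero and every $\alpha_i^k$ is eventually constant.

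By (29), $|d^k|$ and $W_k$ now decay geometrically. So does $\|u^k-u^*\|$, and by (16) and (18) so does $\|z^k-z[u^*]\|_\infty$. Stationarity implies $u_i^*=\Pi_i((1-\alpha)u_i^*-\alpha b_i[u^*])$ for every $\alpha>0$. At each update of agent $i$, therefore,

$$\|u_i^k-u_i^*\|_\infty\le(1-\alpha_i^k)\|u_i^{k-1}-u_i^*\|_\infty+\alpha_i^k\|b_i^k-b_i[u^*]\|_\infty.$$

The last term decays geometrically, and updates occur at least every $D$ events. This proves (28).

(b) Consider the terminal value problem

$$\dot x=f(x,h(z)),\qquad\dot\lambda=-\partial_xH(x,h(z),\lambda),\qquad z(T)=(\xi,\partial_xV(\xi)).\tag{30}$$

Its right-hand side is locally Lipschitz. The set of $\xi\in\mathbb R^n$ for which the solution $z_\xi$ exists on $[0,T]$ is therefore open. On this set, $\xi\mapsto z_\xi$ is locally Lipschitz in the supremum norm. Put $\Xi(\xi)=x_\xi(0)$.

Let $\mathcal Z_T$ be the image under $\Xi$ of the points where $\Xi$ is not differentiable or has a singular Jacobian. Points of the first kind form a null set by Rademacher's theorem, and locally Lipschitz maps from $\mathbb R^n$ to $\mathbb R^n$ preserve null sets. Points of the second kind have a null image by the area formula [20, Ch. 3]. Thus $\mathcal Z_T$ is a null set.

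Let $x_0\notin\mathcal Z_T$, let $u^*$ be stationary, and set $\xi^*=x[u^*](T)$. Then $z[u^*]=z_{\xi^*}$ and $\Xi(\xi^*)=x_0$. Hence $\Xi$ has an invertible derivative at $\xi^*$, and

$$|\xi-\xi^*|\le C|\Xi(\xi)-x_0|\quad\text{for }\xi\text{ near }\xi^*.\tag{31}$$

Take $u\in\mathcal U$ near $u^*$, let $v$ attain the minimum in (6), and put $\xi=x[u](T)$. By (16), $\xi$ is near $\xi^*$. By (7), $z[u]$ solves (30) with the exact terminal value and a defect of at most $C|v(t)|$. Gronwall's inequality gives $\|z[u]-z_\xi\|_\infty\le C\|v\|$.

In particular, $|\Xi(\xi)-x_0|\le C\|v\|$. By (31), $|\xi-\xi^*|\le C\|v\|$, and hence $\|z[u]-z[u^*]\|_\infty\le C\|v\|$. Applying (7) once more yields (27).

If $J$ is strongly convex with modulus $\mu$, then

$$\mu\|u-u^*\|^2\le\langle\nabla J(u)-\nabla J(u^*),u-u^*\rangle\le\langle v,u-u^*\rangle,$$

which again gives (27). ∎

*Corollary 1:* Under Assumptions 1–3, omit Step 4 of Algorithm 1 and fix $\alpha_i=\alpha$ with $0<\alpha\le\min\{1,\bar\alpha\}$. Then Theorems 2(a) and 3 remain valid, and the right-hand side of (25) can be replaced by $C/(\alpha K)$. For any $x_0$ and sufficiently small $T$, the choice $\alpha=1$ is allowed and the iterates converge linearly to the unique minimizer.

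*Proof:* Here $Y_k=0$, so Lemma 2 gives $\sum_{k\ge D}\rho(u^k)^2\le CN/\alpha$. This yields the stated bound and $\pi_k\to0$. The remaining arguments apply with $a_k=\alpha$. If $T\to0$ with fixed balls $X_i$ and a fixed bound on $\lambda_i^0$, then $L$ stays bounded and $\kappa\to0$. Eventually $\bar\alpha\ge1$ and $\frac43\kappa<1$, and the latter makes $J$ strongly convex by (16). ∎

For $D=1$, the last statement recovers the linear convergence of [1, Ths. 2 and 3].

*Remark 2:* The threshold $\bar\alpha$ is conservative and decreases at least exponentially in $T$. Algorithm 1 never uses it, but it enters the constant in (25). The constants in (28) may depend on $N$, $x_0$, and the run. For nonconvex problems, the limit is stationary but need not be a minimizer.

## IV. Evaluation

The following examples are treated analytically.

### A. Damping States and Adjoint States Is Not Sufficient

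In [1, (35)], each newly integrated state or adjoint is replaced by $\beta=1-\epsilon$ times itself plus $\epsilon$ times the previous outer iterate, where $\epsilon\in[0,1)$. Consider a double integrator split between two agents,

$$\dot x_1=u_1,\qquad\dot x_2=x_1,\qquad J=\tfrac12x_2(T)^2+\tfrac12\|u\|^2,$$

with $x_0=0$, $T=3$, and $U_i=[-1,1]$. The cost is strongly convex with minimizer zero, so Algorithm 1 converges linearly by Theorem 3.

*Proposition 1:* For every $\epsilon\in[0,1)$ and every $r\ge1$, the solution is an unstable fixed point of the damped scheme of [1].

*Proof:* Near zero the bounds are inactive and the iteration is linear. It preserves the trajectories

$$\lambda_2=w_1,\quad\lambda_1=w_2(T-t),\quad x_1=-w_3\big(Tt-\tfrac{t^2}2\big),\quad x_2=-w_4\big(\tfrac{Tt^2}2-\tfrac{t^3}6\big).$$

Let $m=\min\{r,2\}$. Since $x_2(T)=-9w_4$, the coefficients obey

$$\begin{aligned}w_2^k&=\epsilon w_2^{k-1}+\beta w_1^{k-1},&w_3^k&=\epsilon w_3^{k-1}+\beta w_2^{k+m-2},\\w_4^k&=\epsilon w_4^{k-1}+\beta w_3^{k-1},&w_1^k&=\epsilon w_1^{k-1}-9\beta w_4^k.\end{aligned}$$

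The characteristic equation is $(\zeta-\epsilon)^4+9\beta^4\zeta^m=0$. We show that it has a root with $|\zeta|>1$.

For $m=1$, substituting $\zeta=1+\beta s$ gives

$$s^4+4s^3+6s^2+as+10=0,\qquad a=4+9\beta.$$

If all roots had $\operatorname{Re}s\le0$, the Hurwitz conditions would give, by continuity, $a(24-a)\ge160$. But $a(24-a)\le144$. Hence some root has $\operatorname{Re}\zeta>1$.

For $m=2$, consider the factor $(\zeta-\epsilon)^2=3\mathrm i\beta^2\zeta$. Its roots have product $\epsilon^2$ and nonzero sum. The larger one, $\zeta=\varrho e^{\mathrm i\psi}$, thus has $\varrho>0$ and $\varrho\ge\epsilon$. Division by $\zeta$ gives

$$(\varrho+\epsilon^2/\varrho)\cos\psi=2\epsilon,\qquad(\varrho-\epsilon^2/\varrho)\sin\psi=3\beta^2.$$

If $\varrho\le1$, the first equation gives $\cos\psi\ge2\epsilon/(1+\epsilon^2)$, so $|\sin\psi|\le(1-\epsilon^2)/(1+\epsilon^2)$. The second then gives $3\beta^2\le(1-\epsilon^2)^2/(1+\epsilon^2)\le2\beta^2$, which is impossible. ∎

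### B. Exceptional Initial States Occur

Take one agent with $\dot x=u$, $x_0=0$, $T=1$, $U=[-1,1]$, $l=0$, and $V(x)=-x^2/2+x^4/4$. Let $\phi(y)=y-y^3$. A stationary control is a constant with $u=\Pi(\phi(u))$, so it is zero.

Start from $u^0=-\lambda^0=1/2$ with $r=D=1$. The controls and adjoints remain constant in time. With $\mu^k=-\lambda^k$ and the current damping value $\alpha$, they satisfy

$$\mu^k=\phi\big((1-\alpha)u^{k-1}+\alpha\mu^{k-1}\big),\qquad u^k=(1-\alpha)u^{k-1}+\alpha\mu^k.$$

On $(0,\frac12]$, the function $\phi$ is increasing, $0<\phi(y)\le y$, and $\phi(y)^{-2}\le y^{-2}+4$. Hence $\min\{u^k,\mu^k\}\ge\phi(\min\{u^{k-1},\mu^{k-1}\})$, and $u^k\ge(4k+4)^{-1/2}$ for any sequence of damping values. The null set in Theorem 3 therefore cannot be omitted.

### C. Coupled Duffing Oscillators

The benchmark of [1] has quadratic costs, $|u_i|\le1$, and dynamics

$$\dot x_{1,i}=x_{2,i},\qquad\dot x_{2,i}=-x_{1,i}^3+x_{1,i}u_i+2\sum_{j\in\mathcal N_i}x_{1,i}x_{1,j}.$$

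For $P_i=x_{2,i}^2/2+x_{1,i}^4/4$, we have $\dot P_i=x_{2,i}x_{1,i}(u_i+2\sum_jx_{1,j})$. The bounds $|x_{2,i}|\le(2P_i)^{1/2}$ and $|x_{1,i}|\le(4P_i)^{1/4}$ give (3), with $c$ depending only on $\bar n$.

The simulations in [1] diverge beyond a horizon that depends on the topology. For Algorithm 1, Theorem 2 applies to every graph, horizon, and initial state, and the convergence is linear for almost every initial state.

## V. Conclusion

Under the stated smoothness, boundedness, and delay assumptions, the horizon bound of the sensitivity-based fixed-point scheme disappears once the agents damp their control updates. Each agent can choose its damping from its own step lengths, and one exchange per update still suffices. All limit points are stationary, and for almost every initial state the iterates converge linearly.

Theorem 2 does not assert convergence of the whole sequence at exceptional initial states. State constraints, the effect of time discretization, and closed-loop stability with finitely many iterations remain to be studied.

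## Appendix A: Estimates for a Single Sweep

*Boundedness.* All controls in (11) take values in $U_i$. By Assumption 2 and induction, the states exist on $[0,T]$ and remain in $X_i(t)$. Choose a uniform $c_0$ such that, on these sets,

$$|\partial_{x_i}V_i|\le c_0,\qquad\|\lambda_i^0\|_\infty\le c_0,\qquad|G_i|\le c_0\big(1+|\lambda_i|+\max_{j\in\mathcal N_i}|\tilde\lambda_j|\big).$$

The function $\varphi(t)=(1+c_0)e^{2c_0(T-t)}-1$ satisfies $\varphi\ge\varphi(T)=c_0$ and $-\dot\varphi\ge c_0(1+2\varphi)$. If $|\tilde\lambda_j|\le\varphi$ for all neighbors, comparison in reverse time shows that (12) has a solution on $[0,T]$ with $|\lambda_i|\le\varphi$. By induction, this holds for all sweeps. The same comparison for $\max_i|\lambda_i|$ bounds the solution of (4). We take $\Lambda=\varphi(0)$.

*Proof of Lemma 1.* Let $\bar z=z[\bar u]$ and

$$s_x=\max_te^{-\omega t}|x_i-\bar x_i|,\qquad s_\lambda=\max_te^{-\omega(T-t)}|\lambda_i-\bar\lambda_i|.$$

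Let $\tilde s_x,\tilde s_\lambda$ be the same quantities for $\tilde z_j-\bar z_j$, summed over $j\in\bar{\mathcal N}_i$. Put $\tilde w=L\sqrt T\sum_{j\in\bar{\mathcal N}_i}w_j$.

The trajectory $\bar z_i$ solves the sweep equations with control $\bar u_i$ and data $(\bar u,\bar z)$. Subtract the integral forms, use $L/\omega=1/(9\bar n)$, and apply the Cauchy–Schwarz inequality to the control terms. This gives

$$s_x\le\frac{s_x+\tilde s_x}{9\bar n}+\tilde w,\qquad s_\lambda\le LEs_x+\frac{E(s_x+\tilde s_x)+s_\lambda+\tilde s_\lambda}{9\bar n}+\tilde w,$$

where $LEs_x$ comes from the terminal condition. Rearranging, with $L\ge1$,

$$s_x\le\frac{\tilde s_x}{8\bar n}+\frac98\tilde w,\qquad s_\lambda\le\frac54LEs_x+\frac{E\tilde s_x+\tilde s_\lambda}{8\bar n}+\frac98\tilde w.$$

Since $1\le E\le LE=M/3$,

$$Ms_x+s_\lambda\le\frac{\frac74M\tilde s_x+\tilde s_\lambda}{8\bar n}+\frac{63}{32}M\tilde w\le\frac{M\tilde s_x+\tilde s_\lambda}{4\bar n}+2M\tilde w.$$

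Division by $2\bar nLM\sqrt T$ yields (15). ∎

## Appendix B: Bounds for the Damping Rule

*Proof of Lemma 3.* The projection in (10) is nonexpansive, and $u_i^{k-1}$ and $b_i$ are bounded. Hence $d_i^k\le c_u\alpha_i^k$ for a uniform $c_u$. The step lengths at which a given agent halves $\alpha_i$ therefore sum to at most $2c_u$. At an update at event $k$, Assumption 3 gives $k/D\le k_i\le k$.

1. Either $\alpha_i^k=1$, or $\alpha=2\alpha_i^k$ was halved at an earlier event. In the second case, $c_u\alpha>\eta e^{-\alpha^pk}$. If $\alpha^p\ge\gamma_k^p/(2p)$, the claim holds. Otherwise, $\alpha>(\eta/c_u)(k+1)^{-1/(2p)}$. This also gives the claim, because $\gamma_k(k+1)^{1/(2p)}$ is bounded.

2. Let $\zeta_k$ be the sum of $d_i^k$ over the agents that halve at event $k$. Then $\sum_k\zeta_k\le2c_uN$. Any other updating agent satisfies, with $\alpha=\alpha_i^k$,
$$d_i^k\le\min\{c_u\alpha,\ \eta e^{-\alpha^pk/D}\}.\tag{32}$$
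If $\alpha^p\le D\gamma_k^p$, the first entry is at most $c_uD^{1/p}\gamma_k$. Otherwise, the second is at most $\eta/(k+1)\le\eta\gamma_k$.

3. Each agent halves a value $\alpha_i>\bar\alpha$ only finitely often, and these events contribute at most $2\Gamma c_u^2$ per agent to $\sum_kY_k$. By (32), every other term of $Y_k$ is at most $\Gamma\eta^2q_Y^k$, where $q_Y=e^{-2\bar\alpha^p/D}$. Both claims follow. ∎

## References

[1] M. Pierer von Esch, A. Völz, and K. Graichen, "A fixed-point iteration scheme for sensitivity-based distributed optimal control," *IEEE Trans. Autom. Control*, 2025, doi: 10.1109/TAC.2024.3505753.

[2] H. Scheu and W. Marquardt, "Sensitivity-based coordination in distributed model predictive control," *J. Process Control*, vol. 21, no. 5, pp. 715–728, 2011.

[3] K. Graichen, "A fixed-point iteration scheme for real-time model predictive control," *Automatica*, vol. 48, no. 7, pp. 1300–1305, 2012.

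[4] M. Pierer von Esch, A. Völz, and K. Graichen, "Sensitivity-based distributed model predictive control for nonlinear systems under inexact optimization," arXiv:2406.03134, 2024.

[5] M. Pierer von Esch, A. Völz, and K. Graichen, "Asynchronous sensitivity-based distributed NMPC," arXiv:2607.03412, 2026.

[6] M. Pierer von Esch, A. Völz, and K. Graichen, "Sensitivity-based distributed programming for non-convex optimization," arXiv:2503.10174, 2025.

[7] M. Pierer von Esch, A. Völz, and K. Graichen, "Enforcing convergence in sensitivity-based distributed programming via transformed primal-dual updates," arXiv:2509.15938, 2025.

[8] G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser, "Decentralized real-time iterations for distributed NMPC," arXiv:2401.14898, 2024.

[9] J.-H. Hours and C. N. Jones, "An augmented Lagrangian coordination-decomposition algorithm for solving distributed non-convex programs," arXiv:1407.5418, 2014.

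[10] W. Tang and P. Daoutidis, "Fast and stable nonconvex constrained distributed optimization: The ELLADA algorithm," arXiv:2004.01977, 2020.

[11] S. Spedicato, S. Mahesh, and G. Notarstefano, "A sparse polytopic LPV controller for fully-distributed nonlinear optimal control," arXiv:2001.10349, 2020.

[12] M. Pierer von Esch, A. Völz, and K. Graichen, "An overview of sensitivity-based distributed optimization and model predictive control," arXiv:2512.08446, 2025.

[13] Y. Sakawa and Y. Shindo, "On global convergence of an algorithm for optimal control," *IEEE Trans. Autom. Control*, vol. 25, no. 6, pp. 1149–1153, 1980.

[14] E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli, "The waveform relaxation method for time-domain analysis of large scale integrated circuits," *IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.*, vol. 1, no. 3, pp. 131–145, 1982.

[15] A. Hamdi and A. Griewank, "Reduced quasi-Newton method for simultaneous design and optimization," *Comput. Optim. Appl.*, vol. 49, pp. 521–548, 2011.

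[16] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[17] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, no. 4, pp. 603–619, 1991.

[18] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, no. 12, pp. 1097–1103, 1986.

[19] A. Bressan, M. Mazzola, and K. T. Nguyen, "Generic uniqueness and conjugate points for optimal control problems," arXiv:2501.10572, 2025.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
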